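# Variance Reduction by Particle Interaction: $M$ Posterior Samples from $\sqrt{Md}$ Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle samplers move $M$ particles with one shared minibatch. Zhang, Zhao and Chen argued, under an unproved hypothesis, that interaction between the particles saves a factor $M^\alpha$ over independent chains. We prove that such a saving exists in the number of data points read, and that its best exponent is $\alpha=1/2$. Consider a well-conditioned $d$-dimensional posterior with $N$ smooth log-likelihood terms. After a preprocessing phase that stores $O(Md)$ numbers, our sampler draws $M$ fresh independent samples, to high accuracy in joint total variation, from $\widetilde O(\sqrt{Md})$ data points. The earlier guarantees known to us are of order $Md$. The sampler uses a repulsive interaction whose kernel is built from the minibatch, and it needs only a log-Sobolev inequality. We also prove two tight lower bounds that allow arbitrary polynomial preprocessing. Every sampler needs $\widetilde\Omega(\min\{N,\sqrt{Md}\})$ data points. At high accuracy, non-interacting particles need $\widetilde\Omega(\min\{N,M\sqrt d\})$, even if they share minibatches.

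## 1 Introduction

Bayesian computation on large datasets relies on samplers that read only part of the data. Stochastic gradient Langevin dynamics (SGLD) [1] does so with one chain. Stein variational gradient descent [2] and its noisy version, stochastic particle-optimization sampling (SPOS) [3], use many particles that repel one another. Their convergence is increasingly well understood [4], but convergence alone does not show that interaction saves any work.

Subsampling introduces noise, and much work has gone into controlling it. The main tools are stored gradients and control variates [5, 6], exact schemes with random minibatches [7, 8, 9], high-accuracy samplers with stochastic gradients [10], and coresets [11]. After preprocessing, the cost of a sample can be made independent of $N$. For general smooth, well-conditioned models, the guarantees known to us require on the order of $d$ data points per sample. Lower bounds are available for several families of subsampling algorithms [12, 13], and the effect of general preprocessing is left open in [13].

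Zhang, Zhao and Chen [14] combined SPOS with variance reduction. They claimed that $M$ interacting particles improve on $M$ independent variance-reduced chains by a factor $M^\alpha$, for an unspecified $\alpha>0$. That factor comes from an inequality assumed in their appendix. Their hypotheses also require a gradient that is both bounded and strongly monotone, which is impossible on $\mathbb R^d$. Their question therefore remains: can interaction reduce the amount of data needed by a power of $M$, and by which power?

We answer it with a new sampler and two lower bounds, all tight up to logarithms at fixed condition number. The sampler rests on one observation: the Gram matrix of the per-datum gradients is almost the same at all typical points. A regression fitted at one snapshot therefore removes the dominant directions of minibatch noise wherever the chain goes. A repulsive interaction compensates for the remaining noise.

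Several ingredients are borrowed. The Poisson auxiliary minibatch is due to Zhang and De Sa [8], whose batch size is the square of ours in this setting. The Gaussian auxiliary variable is that of the proximal sampler [15, 16], and mutual information was used to study that sampler in [17]. Ridge regression on sampled columns follows Bach [18], and inner products of per-datum gradients underlie Hilbert coresets [11]. As in [12], our lower bounds perturb data that the algorithm has not read.

## 2 Preliminaries

### 2.1 Finite-sum posteriors and particle systems

The target is
$$\pi(\theta)\propto e^{-U(\theta)},\qquad U=\frac1N\sum_{j=1}^Nf_j,\qquad\theta\in\mathbb R^d .$$
For a posterior, $f_j(\theta)=-N\log p(\mathbf x_j\mid\theta)-\log p(\theta)$.

As in [14], we concatenate the particles into $x=(\theta^{(1)},\dots,\theta^{(M)})\in\mathbb R^D$, where $D=Md$. We write $f_j(x)=\sum_if_j(\theta^{(i)})$ and $U(x)=\sum_iU(\theta^{(i)})$. The goal is to sample $\Pi=\pi^{\otimes M}\propto e^{-U(x)}$.

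### 2.2 Data complexity

A sampler has two phases.

* **Preprocessing.** It makes at most $P$ adaptive evaluations of $(f_j(\theta),\nabla f_j(\theta))$. The *summary* $\mathcal S$ consists of all the answers and the random seed.
* **Sampling.** Given $\mathcal S$ and fresh randomness, it adaptively *reads* data points and outputs $x\in\mathbb R^D$. Reading $j$ gives unlimited access to $f_j$. The cost is the number of distinct points read.

The sampler is *$\varepsilon$-accurate* if
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x\mid\mathcal S),\Pi\big)\le\varepsilon .$$
Conditioning on $\mathcal S$ rules out returning stored samples. It also makes the summary reusable: $K$ runs give $KM$ independent samples up to total variation $K\varepsilon$.

A sampler is *non-interacting* if its sampling phase has the following form. A shared stage reads data and draws random numbers in any way. Then $M$ independent copies of one procedure each output a particle, and each copy may read further data. This covers coresets. It also covers independent SGLD, SAGA-LD or SVRG-LD chains with private or shared minibatches.

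## 3 Variance Reduction by Interaction

We rescale the parameter so that every $\nabla f_j$ is $1$-Lipschitz. The summary used by our sampler consists of three snapshots $z_1,z_2,z_3\in\mathbb R^D$, an initial state $x_0\in\mathbb R^D$, and the full gradients $\nabla U(z_1)$ and $\nabla U(z_2)$.

### 3.1 Regression control variates

We first subtract the usual linear control variate:
$$g_j(x)=f_j(x)-f_j(z_3)-\langle\nabla f_j(z_1),x-z_3\rangle,\qquad v_j=\nabla g_j(z_2).$$
Next we draw a *core* of $k$ independent uniform indices $l_1,\dots,l_k$. Let $B$ be the matrix with columns $v_{l_1},\dots,v_{l_k}$, and put
$$H=\tfrac1kBB^\top+\lambda I,\qquad a_j=\tfrac1kB^\top H^{-1}v_j,\qquad r_j=g_j-\sum_{p=1}^ka_{jp}\,g_{l_p}.$$
Thus $r_j$ is the residual of a ridge regression of datum $j$ on the core. Up to an additive constant,
$$U=U_0+\frac1N\sum_jr_j,\qquad U_0(x)=\langle\nabla U(z_1),x\rangle+\sum_p\bar a_p\,g_{l_p}(x),\tag{1}$$
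where $\bar a=\frac1N\sum_ja_j=\frac1kB^\top H^{-1}(\nabla U(z_2)-\nabla U(z_1))$.

Computing $U_0$ requires only the summary and the core. Computing $r_j$ additionally requires datum $j$.

### 3.2 The interacting minibatch sampler

Let $\bar r_j$ be $r_j$ clipped to $[-b,b]$. Let $h(u)=-\log(1-u)$ for $|u|\le\frac12$, extended affinely to a convex $C^1$ function. Note that $0<h'\le2$. For $y\in\mathbb R^D$ and counts $s\in\mathbb N^N$, define
$$V_{y,s}(x)=\frac{25}2|x-y|^2+U_0(x)+\sum_js_j\,h\!\left(\frac{r_j(x)}{2b}\right).$$

**Algorithm 1: Interacting minibatch sampler (IMS)**

*Input:* the summary and parameters $k,\lambda,b,T$.

1. Draw and read the core. Abort if $\|\bar a\|_1>\sqrt2$.
2. For $t=0,\dots,T-1$:
   1. Draw $y\sim\mathcal N(x_t,I/25)$.
   2. Draw a $\mathrm{Poisson}(3b)$ number of independent uniform indices. Abort if there are more than $4b$.
   3. Read them. Keep each drawn index $j$ independently with probability $(2b-\bar r_j(x_t))/(3b)$. Let $s_j$ count the kept copies of $j$.
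   4. Abort unless $\sum_js_ja_ja_j^\top\preceq(22b/k)I$.
   5. Draw $x_{t+1}$ from the density proportional to $e^{-V_{y,s}}$.

*Output:* $x_T$, or $x_0$ after an abort.

**Remark 1.** Each $r_j(x)$ is a sum of one-particle terms $r_j^{(i)}(\theta^{(i)})$, and $h(u)=u+u^2/2+\cdots$. The linear term is an ordinary minibatch estimate of (1). The quadratic term is the pair interaction
$$\frac1{8b^2}\sum_{i,i'}\sum_js_j\,r_j^{(i)}(\theta^{(i)})\,r_j^{(i')}(\theta^{(i')}).$$
A shared minibatch pushes all particles in a common direction. This interaction penalizes such common motion.

**Remark 2.** The last step of the loop reads no new data. Its potential is strongly convex (Lemma 4), so a general log-concave sampler [19] implements it in polynomial time, up to an error $\varepsilon/T$ per step.

## 4 Convergence Analysis

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz.

**Assumption 2.** The target satisfies a log-Sobolev inequality (LSI) with constant $m$, where $0<m\le L$:
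$$\mathrm{KL}(\nu\|\pi)\le\tfrac1{2m}\,\mathbb E_\nu|\nabla\log(\nu/\pi)|^2\quad\text{for all }\nu .$$

Assumption 2 holds if $U$ is $m$-strongly convex, but we need neither $U$ nor the $f_j$ to be convex. Put $\kappa=L/m$. For $0<\varepsilon<1$ we use the parameters
$$\ell=\Big\lceil C_0\log\frac{2\kappa ND}{\varepsilon}\Big\rceil,\quad\lambda=\kappa\sqrt D\,\ell,\quad b=C_1\lambda,\quad k=\lceil C_1\sqrt D\,\ell\rceil,\quad T=\lceil52\kappa\ell\rceil+1 .$$
Here $C_1$, and then $C_0$, are sufficiently large absolute constants.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the law of $(z_1,z_2,z_3,x_0)$ is within total variation $\varepsilon/2$ of $\Pi^{\otimes4}$. Then IMS is $\varepsilon$-accurate, and every run reads at most*
$$C\kappa^2\sqrt{Md}\,\log^2\frac{2\kappa NMd}{\varepsilon}$$
*data points.*

The preprocessing consists of drawing $4M$ samples once and computing two full gradients. For strongly convex $U$ with a known minimizer, this takes $P=NM\cdot\mathrm{poly}(\kappa,d,\log(M/\varepsilon))$ evaluations [15].

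For the lower bounds, let $\mathcal F$ be the class of datasets in which each $f_j$ is $C^\infty$, is minimized at the origin, and satisfies $\frac23I\preceq\nabla^2f_j\preceq\frac43I$. On this class we may take $\kappa=2$. Put
$$q=\lceil\log_2(Pd+N)\rceil+5,$$
and assume $q\le d$. Below, $c$ and $\varepsilon_0$ are positive absolute constants.

**Theorem 2.** *Suppose that a sampler is $\frac1{10}$-accurate on $\mathcal F$, with expected cost at most $n$ on every dataset in $\mathcal F$. Then*
$$n\ge c\min\Big\{N,\ \big\lfloor c\,q^{-7/2}\sqrt{Md}\,\big\rfloor\Big\}.$$

**Theorem 3.** *Let $M\ge2$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a non-interacting sampler is $\varepsilon$-accurate on $\mathcal F$, with expected cost at most $n$ on every dataset in $\mathcal F$. Then*
$$n\ge c\min\Big\{N,\ \big\lfloor c\,q^{-7/2}\sqrt{Md}\,\min\{\sqrt M,\varepsilon^{-1/4}\}\big\rfloor\Big\}.$$

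Reading the whole dataset costs $N$. Running $M$ independent one-particle copies of IMS at accuracy $\varepsilon/M$ is non-interacting and costs $\widetilde O(M\sqrt d)$. Hence, on $\mathcal F$ with polynomial preprocessing and $\varepsilon\le\min\{\varepsilon_0,M^{-2}\}$, the optimal costs are as follows. The tilde hides powers of $\log(NMd/\varepsilon)$.

| Samplers | Data points for $M$ samples | Per sample, when $N$ is large |
|---|---|---|
| Non-interacting | $\widetilde\Theta(\min\{N,M\sqrt d\})$ | $\sqrt d$ |
| Unrestricted | $\widetilde\Theta(\min\{N,\sqrt{Md}\})$ | $\sqrt{d/M}$ |

When $N\ge M\sqrt d$, interaction therefore saves a factor $M^{1/2}$ up to logarithms, and no sampler saves more. Once $M$ exceeds $d$ by a polylogarithmic factor, IMS reads fewer data points than it outputs samples.

**Remark 3.** The proofs of Theorems 2 and 3 also apply to any $S$-bit summary computed with unlimited access to the data, with $Pd$ replaced by $S$. Moreover, the non-quadratic part of the hard instances can be multiplied by any $\tau\le1$. This multiplies all third and higher derivatives by $\tau$, and likewise the quantities inside the floors. So a Lipschitz-Hessian condition, as assumed in [14], does not change the exponents of $M$.

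## 5 Conclusion

Interaction between particles gives a polynomial advantage in data subsampling. After preprocessing, $M$ posterior samples need about $\sqrt{Md}$ data points with interaction. At high accuracy, they need about $M\sqrt d$ without it.

The result has three limits. First, it counts data points read, and IMS evaluates each point polynomially many times, so we claim no optimal running time. Second, the dependence on $\kappa$ is not shown to be optimal. Third, the gain comes from a kernel built from the minibatch, and we do not claim it for SPOS with a fixed kernel.

## Appendix A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. Mutual information is $\mathcal I(\cdot\,;\cdot)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## Appendix B. Known results used in the proofs

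**(F1)** [20] An $\alpha$-strongly convex potential gives an LSI with constant $\alpha$. An LSI passes to products with the same constant. It implies the Poincaré inequality and $W_2^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\|\mu)$.

**(F2)** [21] If $\mu$ satisfies an LSI with constant $1/\kappa$, then for locally Lipschitz $\varphi$ and $p\ge2$,
$$\|\varphi-\mathbb E_\mu\varphi\|_{L^p(\mu)}\le\sqrt{\kappa p}\,\big\||\nabla\varphi|\big\|_{L^p(\mu)}.$$

**(F3)** [16, forward step in the LSI analysis] Under the same hypothesis, with $\gamma_\eta=\mathcal N(0,\eta I)$,
$$\mathrm{KL}(\nu*\gamma_\eta\|\mu*\gamma_\eta)\le\frac{\mathrm{KL}(\nu\|\mu)}{1+\eta/\kappa}.$$

**(F4)** [22] Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$.

* If $\mathbb EY=I$, then $\mathbb P(\lambda_{\min}(Y)\le\frac12)\le p\,e^{-1/(8R)}$.
* If $\mathbb EY\preceq uI$, then $\mathbb P(\|Y\|\ge eu)\le p\,e^{-u/R}$.

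**(F5)** (Gilbert–Varshamov) There are at least $e^{p/8}$ vectors in $\{\pm1\}^p$ with pairwise Hamming distance at least $p/4$.

## Appendix C. Proofs of the theorems in Section 4

### C.1 Proof of Theorem 1

It suffices to prove accuracy $\varepsilon/2$ when $z_1,z_2,z_3,x_0$ are independent with law $\Pi$. We have $L=1$, and by (F1), $\Pi$ satisfies an LSI with constant $1/\kappa$.

Define the linear map $(\mathcal R\xi)_j=\xi_j-\sum_pa_{jp}\xi_{l_p}$ on $\mathbb R^N$, so that $r=\mathcal Rg$. Taylor's formula for the $g_j$ gives
$$r_j(x+\delta)-r_j(x)=\langle\nabla r_j(x),\delta\rangle+(\mathcal R\xi)_j,\qquad\|\xi\|_\infty\le|\delta|^2/2.\tag{2}$$

Put $\rho=11\sqrt{\kappa D\ell}$ and $\Sigma=\frac1N\sum_jv_jv_j^\top$. Let $\mathcal E$ be the event that $|z_2-z_1|\le\rho$ and $\Sigma\preceq2H$. It depends only on $z_1$, $z_2$ and the core.

**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le2e^{-\ell}$. On $\mathcal E$:*

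1. *$|a_j|^2\le\rho^2/(k\lambda)$ and $\frac1N\sum_ja_ja_j^\top\preceq\frac2kI$;*
2. *$\|\bar a\|_1\le\sqrt2$, and $\frac1N|\mathcal R\xi|^2\le6\|\xi\|_\infty^2$ for all $\xi$;*
3. *$|\nabla r_j(z_2)|\le\rho$ and $\big\|\frac1N\sum_j\nabla r_j(z_2)\nabla r_j(z_2)^\top\big\|\le2\lambda$.*

*Proof.* The Poincaré inequality and (F2) give
$$\big\||z_2-z_1|\big\|_{L^\ell}\le2\big(\sqrt{\kappa D}+\sqrt{\kappa\ell}\big)\le4\sqrt{\kappa D\ell}.\tag{3}$$
So $|z_2-z_1|\le\rho$ except with probability $e^{-\ell}$, and in that case $|v_j|\le\rho$ for all $j$.

Now condition on such $z_1,z_2$, and apply (F4) to the matrices
$$\tfrac1k(\Sigma+\lambda I)^{-1/2}\big(v_{l_p}v_{l_p}^\top+\lambda I\big)(\Sigma+\lambda I)^{-1/2}.$$
Their sum has mean $I$, and each has norm at most $(\rho^2/\lambda+1)/k\le122\sqrt D/k$. Hence $\Sigma+\lambda I\preceq2H$ except with probability $De^{-2\ell}\le e^{-\ell}$.

Since $BB^\top\preceq kH$, we have $|a_j|^2\le\frac1kv_j^\top H^{-1}v_j\le\rho^2/(k\lambda)$. Also
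$$\frac1N\sum_ja_ja_j^\top=\frac1{k^2}B^\top H^{-1}\Sigma H^{-1}B\preceq\frac2{k^2}B^\top H^{-1}B\preceq\frac2kI .$$
This proves part 1. It follows that $\frac1N\sum_j\langle a_j,u\rangle^2\le2\|u\|_\infty^2$ for $u\in\mathbb R^k$. Part 2 follows by Jensen's inequality and the triangle inequality, as $(1+\sqrt2)^2\le6$.

Finally, $\nabla r_j(z_2)=v_j-Ba_j=\lambda H^{-1}v_j$, and $\lambda^2H^{-1}\Sigma H^{-1}\preceq2\lambda^2H^{-1}\preceq2\lambda I$. This proves part 3. ∎

The next lemma transfers part 3 from the snapshot to typical points. Define
$$\Lambda(x)=\Big\|\frac1N\sum_j\nabla r_j(x)\nabla r_j(x)^\top\Big\|,\qquad\Gamma(x)=\max_j|\nabla r_j(x)|,$$
$$\mathcal T=\Big\{x:\ \Lambda(x)\le b,\ \max_j|r_j(x)|<b\Big\}.$$

**Lemma 2.** *Let $x\sim\Pi$ be independent of the snapshots and the core. Then $\|\mathbf 1_{\mathcal E}\Gamma(x)\|_{L^\ell}\le C\rho$ and $\mathbb P(\mathcal E,\ x\notin\mathcal T)\le2e^{-\ell}$.*

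*Proof.* Let $G(x)$ be the Gram matrix with entries $G_{jj'}(x)=\langle\nabla g_j(x),\nabla g_{j'}(x)\rangle$, and put
$$\omega=\max_{j,j'}|G_{jj'}(x)-G_{jj'}(z_2)|.$$
Each $\nabla g_j$ is $1$-Lipschitz and vanishes at $z_1$. Therefore $|\nabla G_{jj'}(x)|\le2|x-z_1|$ almost everywhere. Applying (F2) conditionally on $z_1$, and then (3), gives
$$\|\omega\|_{L^\ell}\le N^{2/\ell}\cdot2\sqrt{\kappa\ell}\cdot8\sqrt{\kappa D\ell}\le C\lambda .$$

Now work on $\mathcal E$. The Gram matrix of the vectors $\nabla r_j(x)$ is $\mathcal RG(x)\mathcal R^\top$, and its norm is $N\Lambda(x)$. For every $w\in\mathbb R^N$,
$$\big|w^\top\mathcal R\,(G(x)-G(z_2))\,\mathcal R^\top w\big|\le\omega\,\|\mathcal R^\top w\|_1^2.\tag{4}$$
By duality, Lemma 1(2) gives $\|\mathcal R^\top w\|_1^2\le6N|w|^2$. With Lemma 1(3), this yields $\Lambda(x)\le2\lambda+6\omega$.

Row $j$ of $\mathcal R$ has $\ell^1$ norm at most $1+\sqrt k\,|a_j|\le2\rho/\sqrt\lambda$. Taking $w$ in (4) to be a coordinate vector gives $\Gamma(x)^2\le\rho^2(1+4\omega/\lambda)$. This proves the first claim.

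The function $\nabla r_j$ does not depend on $z_3$, and $r_j(x)=r_j(x)-r_j(z_3)$. Applying (F2) conditionally on $z_1$, $z_2$ and the core, we get
$$\big\|\mathbf 1_{\mathcal E}\max_j|r_j(x)|\big\|_{L^\ell}\le N^{1/\ell}\cdot2\sqrt{\kappa\ell}\cdot C\rho\le C\lambda .$$
None of these constants depends on $C_1$. For large $C_1$, Markov's inequality for $\ell$-th moments gives the second claim. ∎

Fix the snapshots and the core, with $\mathcal E$ holding. Let $\mathsf K_x$ be the law of independent counts
$$s_j\sim\mathrm{Poisson}\big((2b-\bar r_j(x))/N\big).$$
By Poisson thinning, this is the law of the minibatch in Algorithm 1 when aborts are ignored.

Consider the joint law $\Pi(dx)\,\mathcal N(dy;x,I/25)\,\mathsf K_x(ds)$. The *ideal chain* is its Gibbs sampler $x_t\to(y_t,s_t)\to x_{t+1}$, started from $x_0\sim\Pi$. It is exactly stationary. We first show that it forgets $x_0$, and then that Algorithm 1 follows it.

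**Lemma 3.** *In the ideal chain,*
$$\mathcal I(x_0;x_T)\le(13\kappa D+4b)e^{-\ell}+208\kappa b\,\Pi(\mathcal T^c).$$

*Proof.* We have $\mathrm{KL}(\mathrm{Poisson}(u)\|\mathrm{Poisson}(u'))\le(u-u')^2/u'$, and all our intensities are at least $b/N$. Hence
$$\mathrm{KL}(\mathsf K_x\|\mathsf K_{x'})\le\frac1{bN}\sum_j\big(\bar r_j(x)-\bar r_j(x')\big)^2\le4b .$$
Suppose $x'\in\mathcal T$ and put $\delta=x-x'$. Clipping is $1$-Lipschitz, so (2) and Lemma 1(2) give
$$\mathrm{KL}(\mathsf K_x\|\mathsf K_{x'})\le\frac1b\min\big\{4b^2,\ 2b|\delta|^2+3|\delta|^4\big\}\le(2+\sqrt{12})|\delta|^2\le6|\delta|^2 .$$

Let $\Pi^y$ be the law of $x$ given $y$. Its potential is $24$-strongly convex. For any law $\nu$, take an optimal coupling of $\nu$ and $\Pi^y$. Joint convexity of KL and (F1) yield
$$\mathrm{KL}(\nu\mathsf K\|\Pi^y\mathsf K)\le6W_2^2(\nu,\Pi^y)+4b\,\Pi^y(\mathcal T^c)\le\tfrac12\mathrm{KL}(\nu\|\Pi^y)+4b\,\Pi^y(\mathcal T^c).\tag{5}$$

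Put $\mathcal I_t=\mathcal I(x_0;x_t)$. By data processing and the chain rule,
$$\mathcal I_{t+1}\le\mathcal I(x_0;y_t)+\mathcal I(x_0;s_t\mid y_t).$$
For $t=0$, the right side is at most $\frac{25}2\mathbb E|x_0-\mathbb Ex_0|^2+4b\le13\kappa D+4b$.

For $t\ge1$, apply (5) with $\nu=\mathrm{Law}(x_t\mid x_0,y_t)$ and average. Since $\mathcal I(x_0;x_t\mid y_t)=\mathcal I_t-\mathcal I(x_0;y_t)$, we obtain
$$\mathcal I_{t+1}\le\tfrac12\mathcal I_t+\tfrac12\mathcal I(x_0;y_t)+4b\,\Pi(\mathcal T^c).$$
By (F3), $\mathcal I(x_0;y_t)\le(1-\frac1{26\kappa})\mathcal I_t$. Therefore
$$\mathcal I_{t+1}\le\Big(1-\frac1{52\kappa}\Big)\mathcal I_t+4b\,\Pi(\mathcal T^c),$$
and iterating proves the lemma. ∎

Call $s$ *good* if $\sum_js_j\le4b$ and $\sum_js_ja_ja_j^\top\preceq(22b/k)I$. Let $\tilde p_{y,s}$ be the ideal conditional law of $x$, and let $p_{y,s}\propto e^{-V_{y,s}}$.

**Lemma 4.** *On $\mathcal E$, each iteration aborts with probability at most $2e^{-\ell}$. For good $s$, the potential $V_{y,s}$ is $9$-strongly convex and*
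$$\mathrm{KL}(\tilde p_{y,s}\|p_{y,s})\le2\,\mathbb E_{\tilde p_{y,s}}\big[\Gamma^2\mathbf 1_{\mathcal T^c}\big].$$

*Proof.* A $\mathrm{Poisson}(3b)$ variable exceeds $4b$ with probability at most $e^{-b/7}\le e^{-\ell}$. Condition on drawing at most $4b$ indices. By Lemma 1(1), the sum of $a_ja_j^\top$ over them has mean at most $(8b/k)I$, and each term has norm at most $\rho^2/(k\lambda)$. By (F4), its norm exceeds $22b/k$ with probability at most $k\,e^{-8b\lambda/\rho^2}\le e^{-\ell}$. Thinning only decreases this sum. This proves the first claim.

For good $s$, Cauchy–Schwarz gives
$$\sum_js_j|(\mathcal R\xi)_j|\le\big(4b+\sqrt{4b\cdot22b}\,\big)\|\xi\|_\infty\le14b\|\xi\|_\infty .$$
Recall that $h$ is convex and $0<h'\le2$. By (2), the first-order Taylor remainder of $\sum_js_jh(r_j/2b)$ is therefore at least $-14|\delta|^2/2$. The remainder of $U_0$ is at least $-\sqrt2\,|\delta|^2/2$. Since $25-14-\sqrt2\ge9$, strong convexity follows.

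As a function of $x$,
$$\mathsf K_x(s)\propto\exp\Big(\frac1N\sum_j\bar r_j(x)\Big)\prod_j\Big(1-\frac{\bar r_j(x)}{2b}\Big)^{s_j}.$$
Combining this with (1), the potential of $\tilde p_{y,s}$ is
$$\widetilde V=\frac{25}2|x-y|^2+U_0+\frac1N\sum_j(r_j-\bar r_j)+\sum_js_jh\Big(\frac{\bar r_j}{2b}\Big).$$
It equals $V_{y,s}$ on a neighbourhood of $\mathcal T$. Almost everywhere,
$$|\nabla\widetilde V-\nabla V_{y,s}|\le\Big(1+\frac1b\sum_js_j\Big)\Gamma\mathbf 1_{\mathcal T^c}\le5\,\Gamma\mathbf 1_{\mathcal T^c}.$$
The LSI for $p_{y,s}$ now gives the claim, since $25/18\le2$. ∎

*Completion of the proof.* Couple Algorithm 1 with the ideal chain, using the same snapshots, core and $x_0$. While the two agree, give them the same $(y,s)$ and couple their next states maximally. On $\mathcal E$, step 1 does not abort, by Lemma 1(2).

In the ideal chain, $x_{t+1}$ has law $\Pi$ given the snapshots and the core. Lemmas 2 and 4 and Cauchy–Schwarz therefore give, at every step,
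$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{s\text{ good}}\,\mathrm{KL}(\tilde p_{y,s}\|p_{y,s})\big]\le C\rho^2e^{-\ell/2}.$$
By Pinsker's inequality, the probability that $\mathcal E$ fails or the two chains separate is at most
$$2e^{-\ell}+T\big(2e^{-\ell}+C\rho e^{-\ell/4}\big).$$

Lemmas 2 and 3 show that the average of $\mathbf 1_{\mathcal E}\,\mathcal I(x_0;x_T)$ over the snapshots and the core is at most $C\kappa(D+b)e^{-\ell}$. Applying Pinsker's inequality again, the output of Algorithm 1 satisfies
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\text{output}\mid\mathcal S,\text{core}),\Pi\big)\le C(\kappa D\ell)^2e^{-\ell/4}\le\varepsilon/2$$
when $C_0$ is large. Averaging over the core can only decrease the distance. The number of points read is at most $k+4bT\le C\kappa^2\sqrt D\,\ell^2$. ∎

### C.2 The hard instances

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. For $\sigma:\{\pm1\}^q\to\{\pm1\}$ and $u\in\mathbb R^q$, define
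$$w(u)=\prod_{i=1}^q\chi(qu_i),\qquad\phi_\sigma(u)=c_0q^{-3}\,\sigma(\operatorname{sign}u)\,w(u).$$
The function $\phi_\sigma$ is smooth because $w$ vanishes near the coordinate hyperplanes. The entries of $\nabla^2w$ are $O(q^2)$. So a small absolute constant $c_0$ ensures $\|\nabla^2\phi_\sigma\|\le\frac13$ and $|\phi_\sigma|\le\frac12$.

Choose $J=\lfloor d/q\rfloor$ disjoint blocks $\theta_{[1]},\dots,\theta_{[J]}$ of $q$ coordinates each, and put
$$f_\sigma(\theta)=\tfrac12|\theta|^2+\sum_{i=1}^J\phi_\sigma(\theta_{[i]}).$$
By (F5), there is a family $\mathcal C$ of at least $\exp(2^q/8)$ functions $\sigma$, any two of which differ on at least a quarter of $\{\pm1\}^q$.

Given an integer $1\le N_0\le N$, split the data into $N_0$ groups, each of size at least $N/(2N_0)$. A dataset is specified by $(\sigma_1,\dots,\sigma_{N_0})\in\mathcal C^{N_0}$, with $f_j=f_{\sigma_g}$ for all $j$ in group $g$. All these datasets lie in $\mathcal F$. Two of them are *$g$-neighbours* if they differ exactly in $\sigma_g$.

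**Lemma 5.** *Let $\pi$ and $\pi'$ be the targets of two neighbours, and let $t\ge1$ be an integer. Put $\zeta=q^{-7/2}\sqrt{td}/N_0$. Then*
$$\mathrm{TV}(\pi^{\otimes t},\pi'^{\otimes t})\ge\max\big\{1-e^{-c\zeta^2},\ c\min\{1,\zeta\}\big\}.$$

*Proof.* Under each target the blocks are i.i.d. Their laws are $p$ and $p'\propto p\,e^{-\psi}$, where $\psi=\beta(\phi_{\sigma'}-\phi_\sigma)$ and $\frac1{2N_0}\le\beta\le1$. The density $p$ is within a factor $e$ of the standard Gaussian density.

The function $\psi$ vanishes on $\{w=0\}$. Its absolute value equals $\|\psi\|_\infty=2\beta c_0q^{-3}$ on the set where $w=1$ and $\sigma\ne\sigma'$. Under the Gaussian law, signs and absolute values are independent, and both sets have probability at least $c$. Hence $\mathrm{Var}_p\psi\ge c\|\psi\|_\infty^2$, and
$$v:=tJ\,\mathrm{Var}_p\psi\ge c\zeta^2 .$$

Since $|\psi|\le1$,
$$\int(\sqrt p-\sqrt{p'})^2\ge\frac{\mathrm{Var}_p(e^{-\psi/2})}{\mathbb E_pe^{-\psi}}\ge c\,\mathrm{Var}_p\psi .$$
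The Hellinger affinity of the $tJ$-fold products is therefore at most $e^{-cv}$. This gives the first bound.

For the second bound, let $Z$ be the sum of $\psi-\mathbb E_p\psi$ over $tJ$ independent blocks with law $p$. Then $\mathbb EZ=0$, $\mathbb EZ^2=v$ and $\mathbb EZ^4\le Cv^2$. Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge c\sqrt v$. The Paley–Zygmund inequality then gives $\mathbb P(Z\ge c\sqrt v)\ge c$. The likelihood ratio is $e^{-Z}/\mathbb Ee^{-Z}\le e^{-Z}$. Hence the total variation is at least $\mathbb E(1-e^{-Z})_+\ge c\min\{1,\sqrt v\}$. ∎

**Lemma 6.** *Consider an $\varepsilon$-accurate sampler with expected cost at most $n$. There exist a summary, a dataset, and a $g$-neighbour of that dataset for every $g$, with the following property. On each of these datasets, the sampling phase started from that summary has error at most $3\varepsilon$ and expected cost at most $3n$.*

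*Proof.* Draw the dataset uniformly from $\mathcal C^{N_0}$. By Markov's inequality, both bounds hold conditionally on the summary with probability at least $\frac13$. Fix a preprocessing seed for which they hold on at least a third of the datasets.

The answer to one evaluation is determined by $J\le d$ signs. So with this seed there are at most $2^{Pd}$ summaries. One of them is shared by a set $\mathcal A$ of such datasets with
$$|\mathcal A|\ge\tfrac13\,2^{-Pd}|\mathcal C|^{N_0}>N_0|\mathcal C|^{N_0-1},$$
where we used $|\mathcal C|\ge e^{4(Pd+N)}$.

For each $g$, at most $|\mathcal C|^{N_0-1}$ members of $\mathcal A$ have no $g$-neighbour in $\mathcal A$. Hence some member has a $g$-neighbour in $\mathcal A$ for every $g$. ∎

In the two proofs below we use the summary and the datasets of Lemma 6. We also use one simple fact: two runs on $g$-neighbours with the same randomness coincide until a point of group $g$ is read.

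### C.3 Proof of Theorem 2

Take $N_0=\min\{N,\lfloor c'q^{-7/2}\sqrt{Md}\rfloor\}$. We may assume $N_0\ge1$. For small $c'$, Lemma 5 with $t=M$ shows that neighbouring product targets are at distance at least $0.9$.

The two output laws are then at distance at least $0.9-6\varepsilon=0.3$. So every group is read with probability at least $0.3$. Summing over the groups gives $3n\ge0.3N_0$. ∎

### C.4 Proof of Theorem 3

Let $t=\lceil M\sqrt\varepsilon\rceil$. For $\varepsilon_0\le\frac1{16}$ we have $t\le M/2$. Take
$$N_0=\min\big\{N,\ \lfloor c'q^{-7/2}M\sqrt{d/t}\rfloor\big\},$$
and assume $N_0\ge1$.

Fix a group $g$. Let $\pi$ and $\pi'$ be the targets of the dataset and its $g$-neighbour, and put $\Delta=\mathrm{TV}(\pi^{\otimes t},\pi'^{\otimes t})$. Lemma 5 gives $\Delta\ge c\min\{1,t/(c'M)\}$. For small $c'$ and $\varepsilon_0$, it follows that
$$\Delta\ge20\sqrt\varepsilon\qquad\text{and}\qquad\lfloor M/t\rfloor\,\Delta\ge c .$$

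Choose a set $A$ with $\pi^{\otimes t}(A)-\pi'^{\otimes t}(A)=\Delta$. Form $\lfloor M/t\rfloor\ge2$ disjoint teams $X_1,X_2,\dots$ of $t$ particles each. Given the shared stage, the teams are i.i.d. Let $Q$ be the conditional probability that $X_1\in A$. Then
$$\mathbb E\big(Q-\pi^{\otimes t}(A)\big)^2=\mathbb E\prod_{i=1}^2\big(\mathbf 1_A(X_i)-\pi^{\otimes t}(A)\big)\le6\varepsilon ,$$
because the product takes values in $[-1,1]$ and has mean zero under $\pi^{\otimes M}$. The same bound holds for the corresponding quantity $Q'$ on the neighbour.

Run the two shared stages with the same randomness. By Chebyshev's inequality, $Q-Q'\ge\Delta/2$ with probability at least $1-192\varepsilon/\Delta^2\ge\frac12$. On this event there are two cases.

* The shared stage has read group $g$.
* It has not, so the two shared stages coincide. Then each team must read group $g$ with conditional probability at least $Q-Q'\ge\Delta/2$, independently of the other teams.

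Group $g$ is therefore read with probability at least
$$\tfrac12\big(1-e^{-\lfloor M/t\rfloor\Delta/2}\big)\ge c .$$
Summing over the groups gives $3n\ge cN_0$. Finally,
$$\frac M{\sqrt t}\ge\sqrt{\frac M2}\,\min\{\sqrt M,\varepsilon^{-1/4}\},$$
which completes the proof. ∎
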